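\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ts}{T_\theta^{\star}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\err}{err}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Optimality for Thresholding Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Lazy Track-Threshold-and-Stop, the
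algorithm of Ochoa Rivera and Tewari for $\epsilon$-thresholding in linear
bandits, is asymptotically optimal. The almost sure bound and the bound in
expectation follow from one inequality that holds on every sample path. No
continuity, convexity or convergence of the optimal proportions is used.
\end{abstract}

\section{Introduction}

In the Thresholding Bandit Problem (TBP) \citep{locatelli}, a learner samples
noisy arms to decide which of their means exceed a level $\rho$. Mistakes on
arms within $\epsilon$ of that level are tolerated. In a linear bandit the
means are linear in one unknown vector $\theta$, so a sample from one arm also
carries information about the others.

\citet{ort} adapted the Lazy Track-and-Stop algorithm of \citet{jp} to this
problem. Their main result (Theorems 4.7 and 4.8 there) bounds the number of
samples at risk $\delta\to0$ by a universal constant times
$\sigma^2\Ts\log(1/\delta)$, almost surely and in expectation. Here $\sigma^2$
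is the noise variance and $\Ts$ is the constant in the lower bound. Their proof
shows that the sampling proportions approach the set of optimal designs. It
needs joint continuity of the design objective, Berge's maximum theorem,
convexity of the optimal set and a lemma on tracking convex sets. The
expectation then takes a second, longer argument with nested events.

All of these steps can be removed. The design objective depends on $\theta$
only through the squared gaps, which enter as weights. If the gaps are known up
to a factor $q$, then any design that is optimal for the estimated gaps is
optimal for the true ones up to a factor $q^4$. It remains to add up these
guarantees and to count the rounds in which they fail.

\subsection{Contributions}
\begin{itemize}
\item We derive both sample complexity bounds from one pathwise inequality
(Proposition~\ref{prop:path}). The proof covers the same algorithm, every
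$\epsilon\ge0$ and every lazy rule allowed by \citet{ort}. Beyond linear
algebra and a Gaussian integral, it uses only Ville's maximal inequality and
the Borel--Cantelli lemma.

\item The universal constant becomes explicit. It is $2$ for the original
stopping threshold and $1$ for a smaller threshold that is still correct.

\item We include a short proof of the matching lower bound, so that optimality
rests on no outside bandit result. Remarks~\ref{rem:psi} and~\ref{rem:lb}
explain two corrections that the original statements need when a mean lies
within $\epsilon$ of $\rho$.
\end{itemize}

\subsection{Related work}

\citet{gk16} introduced Track-and-Stop and analyzed it through the convergence
of the sampling proportions. \citet{dk} extended this analysis to non-unique
optimal proportions by means of Berge's theorem. They also proved an asymptotic
lower bound for problems with several correct answers. \citet{jp} took the same
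route for best-arm identification in linear bandits, a problem introduced by
\citet{soare}. The sampling rule, the lazy conditions and the form of the
threshold~\eqref{eq:betav} are due to \citet{jp}.

Adding up the information gained in each round, without proving convergence of
the proportions, is an idea of the game-based analyses of \citet{dkm} and
\citet{dmsv}. The latter covers linear thresholding with $\epsilon=0$. It
concerns a different algorithm, and relies on an online learner's regret bound,
optimistic gains and a known bound on $\|\theta\|$.

The closest argument to ours is that of \citet{pbc}, who apply this idea to
Track-and-Stop itself. We borrow the summation step. Their proof compares the
alternative sets of the empirical and true answers, and sums additive errors in
the divergences on a sequence of concentration events. It assumes bounded means
and a unique correct answer. For several correct answers, as occur here when
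$\epsilon>0$, they analyze the Sticky variant instead. In our proof, the
one-line comparison~\eqref{eq:compare} replaces both the comparison of answers
and the sums of errors, and neither assumption is needed. One random count
replaces the sequence of events.

\citet{gk21} treat a single Gaussian arm with an indifference zone. They bound
the expected stopping time by a deterministic time plus the expected number of
inaccurate estimates, and our count is a pathwise version of that device.
Relatedly, \citet{xue} use the last inaccurate round, together with uniform
continuity of the objective, in a multi-objective model. Our confidence
ellipsoid comes from the method of mixtures as in \citet{aps}, and our lower
bound adapts an argument of \citet{hoeffding}.

\section{Problem Formulation}

The arms $a\in\cA=\{1,\dots,K\}$ have known nonzero features $x_a$ that span
$\bbR^d$ and satisfy $\|x_a\|\le L$. In round $t$ the learner picks $a_t$ and
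observes $x_{a_t}^\top\theta+\eta_t$, where $\eta_t\sim N(0,\sigma^2)$ is
independent of $a_t$ and of the past. Let $N_a(t)$ count the pulls of $a$ in
the first $t$ rounds. For $w\in[0,\infty)^K$ put
\[
A_w=\sum_{a}w_ax_ax_a^\top,\qquad V_t=A_{N(t)},\qquad
S_t=\sum_{s\le t}\eta_sx_{a_s}.
\]
We write $\|u\|_A^2=u^\top Au$, and $\Lambda$ for the probability simplex in
$\bbR^K$.

Fix $\rho\in\bbR$ and $\epsilon\ge0$. The \emph{gaps} at $\theta$ are
\[
\Delta_a(\theta)=|x_a^\top\theta-\rho|+\epsilon .
\]
At a stopping time $\tau$ the learner outputs a set $\phi\subseteq\cA$. The
output is \emph{wrong} if it omits an arm with $x_a^\top\theta>\rho+\epsilon$
or contains an arm with $x_a^\top\theta\le\rho-\epsilon$.

\begin{definition}
A strategy is $(\epsilon,\delta)$-correct if
$\bbP_\theta[\tau<\infty,\ \phi\text{ is wrong}]\le\delta$ for every $\theta$,
and $\bbP_\theta[\tau<\infty]=1$ for every $\theta$ whose gaps are all positive.
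\end{definition}

The design objective, the optimal proportions and the complexity are
\begin{equation}\label{eq:psi}
\psi(\theta,w)=\min_{a\in\cA}\frac{\Delta_a(\theta)^2}{2\|x_a\|^2_{A_w^{-1}}},
\qquad
C^\star(\theta)=\arg\max_{\lambda\in\Lambda}\psi(\theta,\lambda),
\qquad
\frac1{\Ts}=\max_{\lambda\in\Lambda}\psi(\theta,\lambda),
\end{equation}
with $\psi(\theta,w)=0$ when $A_w$ is singular. A gap can vanish only if
$\epsilon=0$ and a mean equals $\rho$. Then $\Ts=\infty$ and there is no upper
bound to prove. In all statements about sample complexity we therefore assume
that the true gaps $\Delta_a=\Delta_a(\theta)$ are positive.

\begin{remark}\label{rem:psi}
\citet{ort} use all arms in $\Ts$ and in the stopping statistic, and their
upper bound proofs identify both with $\psi$ as in~\eqref{eq:psi}. Their
displayed definition of $\psi$, however, leaves out the arms with mean in
$(\rho-\epsilon,\rho+\epsilon]$. That version need not define an algorithm. For
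$x_1=(1,0)$, $x_2=(0,1)$, $\theta=(2,0)$, $\rho=0$ and $\epsilon=1$, it equals
$9\lambda_1/2$ for $\lambda_1<1$ and $0$ for $\lambda_1=1$, so it has no
maximizer. The two versions coincide if $\epsilon=0$. They also coincide near
$\theta$ if no mean lies in $[\rho-\epsilon,\rho+\epsilon]$, and then our proof
covers both after decreasing the radius $r$ in~\eqref{eq:rxi}.
\end{remark}

\section{Sample Complexity Lower Bound}

\subsection{Geometric Intuition}

An estimation error $u$ is harmless if $|x_a^\top u|<\Delta_a$ for every arm.
Since the features span $\bbR^d$, these errors form a bounded open polytope. Its
boundary is the compact set
\[
U=\Big\{u\in\bbR^d:\ \max_a|x_a^\top u|/\Delta_a=1\Big\}.
\]
The objective $\psi$ measures the largest ellipsoid of shape $A_w$ that fits in
this polytope. Put $D=\frac12\sum_a\Delta_a^2$.

\begin{lemma}\label{lem:geo}
We have $\psi(\theta,w)=\min_{u\in U}\frac12\|u\|_{A_w}^2$. Consequently, if
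$w,w^1,\dots,w^n\in[0,\infty)^K$ and $h\ge0$ satisfy $w_a\ge\sum_iw^i_a-h$ for
every $a$, then
\begin{equation}\label{eq:add}
\psi(\theta,w)\ge\sum_{i=1}^n\psi(\theta,w^i)-Dh .
\end{equation}
\end{lemma}

\begin{proof}
If $A_w$ is singular, both sides of the identity vanish. Otherwise the
Cauchy--Schwarz inequality and its equality case give
\[
\max_{u\in U}\frac1{\|u\|^2_{A_w}}
=\max_a\max_{u\ne0}\frac{(x_a^\top u)^2}{\Delta_a^2\|u\|_{A_w}^2}
=\max_a\frac{\|x_a\|^2_{A_w^{-1}}}{\Delta_a^2}.
\]
For~\eqref{eq:add}, each $u\in U$ has $\sum_a(x_a^\top u)^2\le2D$, so
$\|u\|^2_{A_w}=\sum_aw_a(x_a^\top u)^2\ge\sum_i\|u\|^2_{A_{w^i}}-2Dh$.
\end{proof}

The case $n=1$ shows that $\psi(\theta,\cdot)$ is Lipschitz, so the maximum
in~\eqref{eq:psi} is attained. At a parameter with a zero gap, $\psi$ vanishes
and $C^\star=\Lambda$.

\subsection{Lower bound}

The next theorem is not used in the analysis of the algorithm. Its asymptotic
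form is a case of \citet[Theorem~1]{dk}. The proof runs the argument of
\citet{hoeffding} along one direction in $U$.

\begin{theorem}\label{thm:lb}
Let $\delta<1/2$ and $m=\log\frac1{2\delta}$. Every $(\epsilon,\delta)$-correct
strategy satisfies
\[
\bbE_\theta[\tau]\ge\sigma^2\Ts\,\big(m-\sqrt{2m}\big).
\]
If $\epsilon=0$, it satisfies $\bbE_\theta[\tau]\ge\sigma^2\Ts\,m$.
\end{theorem}

\begin{proof}
Assume $\bbE_\theta[\tau]<\infty$ and let $w=\bbE_\theta[N(\tau)]$. Let $u\in U$
attain the minimum in Lemma~\ref{lem:geo}. Since $U=-U$, we may assume that
$x_a^\top u=\Delta_a$ for some arm $a$. Put
\[
M=\frac{u^\top S_\tau}{\sigma^2},\qquad
Q=\frac{\|u\|^2_{V_\tau}}{2\sigma^2},\qquad
J=\bbE_\theta[Q]=\frac{\psi(\theta,w)}{\sigma^2}
\le\frac{\bbE_\theta[\tau]}{\sigma^2\Ts}.
\]
The martingale $u^\top S_t$ has increments of bounded conditional variance and
$\tau$ is integrable. Optional stopping therefore gives $\bbE_\theta[M]=0$ and
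$\bbE_\theta[M^2]=2J$. For $s\in\bbR$ and an event $E$ determined at time
$\tau$, the Gaussian likelihood ratio gives
\[
\bbP_{\theta+su}[E,\ \tau<\infty]=\bbE_\theta\big[\ind_E\,e^{sM-s^2Q}\big].
\]
At $\theta+su$, omitting $a$ is wrong if $s>1$, and including $a$ is wrong if
$s=-1$. By Fatou's lemma as $s\downarrow1$, and then Jensen's inequality,
\[
2\delta\ge
\bbE_\theta\big[\ind_{a\notin\phi}\,e^{M-Q}+\ind_{a\in\phi}\,e^{-M-Q}\big]
\ge\bbE_\theta\big[e^{-|M|-Q}\big]\ge e^{-\sqrt{2J}-J}.
\]
Thus $J+\sqrt{2J}\ge m$. Either $J\ge m$, or $J\ge m-\sqrt{2J}\ge m-\sqrt{2m}$.

If $\epsilon=0$, arm $a$ has mean exactly $\rho$ at $\theta+s_0u$ for some
$s_0\in\{-1,1\}$. Omitting $a$ is wrong for $s>s_0$ and including it is wrong
for $s=s_0$. The same steps give
$2\delta\ge\bbE_\theta[e^{s_0M-Q}]\ge e^{-J}$, that is, $J\ge m$.
\end{proof}

\begin{remark}\label{rem:lb}
Theorem 3.2 of \citet{ort} states the bound $\sigma^2\Ts m$ for $\epsilon>0$ as
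well, but some correction term is necessary. Take
$K=d=x_1=\sigma=\epsilon=1$, $\rho=0$ and $\delta=0.05$. Deciding by the sign of
the average of three samples errs with probability at most
$\bbP[N(0,1)>\sqrt3]<0.042$ at every $\theta$. At $\theta=0$, however,
$\sigma^2\Ts m=2\log10>3$. Asymptotic optimality is not affected.
\end{remark}

\section{Algorithm}

We now describe the algorithm and state one lemma for each of its three
components. All proofs for this section are in the Appendix.

\subsection{Least-squares estimator}

Fix a set $\cA_0$ of $d$ arms with linearly independent features. The first $d$
rounds pull each of them once, so $V_d$ is deterministic and
$\kappa=\lambda_{\min}(V_d)$ lies in $(0,L^2]$. For $t\ge d$ the least-squares
estimator satisfies $\hat\theta_t=\theta+V_t^{-1}S_t$. Its value for $t<d$ is
immaterial. For $v\in(0,1]$ define
\begin{equation}\label{eq:betav}
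\beta_v(\delta,t)=(1+v)\sigma^2
\left(\log\frac1\delta+\frac d2\log\frac{(1+1/v)\,tL^2}{d\kappa}\right).
\end{equation}

\begin{lemma}\label{lem:conf}
For every $\theta\in\bbR^d$, $\delta\in(0,1)$ and $v\in(0,1]$, with probability
at least $1-\delta$,
\[
\tfrac12\|\hat\theta_t-\theta\|_{V_t}^2\le\beta_v(\delta,t)
\qquad\text{for all }t\ge d .
\]
\end{lemma}

\subsection{Sampling Rule}

After round $t$ the learner chooses a target $\lambda(t)\in\Lambda$, without
reference to $\delta$. Put
\[
W(t)=\sum_{s=1}^t\lambda(s),\qquad f(t)=\kappa\sqrt{t/d}.
\]
Round $t+1$ is \emph{forced} if $t=0$ or $\lambda_{\min}(V_t)<f(t)$. In
particular the first $d$ rounds are forced. Forced rounds pull the arms of
$\cA_0$ in cyclic order. Every other round pulls
\begin{equation}\label{eq:track}
a_{t+1}\in\arg\min_{a:\,W_a(t)>0}\big(N_a(t)-W_a(t)\big).
\end{equation}
For the analysis we let this rule run forever.

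\begin{lemma}\label{lem:sample}
Let $h(t)=K+d+\sqrt{dt}$. For any sequence of targets and all $t\ge16d$,
\[
\lambda_{\min}(V_t)\ge f(t/2)
\qquad\text{and}\qquad
N_a(t)\ge W_a(t)-h(t)\quad\text{for every }a .
\]
\end{lemma}

A lazy rule only has to keep its target close to a design that is optimal for
some estimate that is not too old. Given deterministic integers
$1\le\ell(t)\le t$, let
\[
\err(t)=\inf\big\{\|\lambda(t)-\lambda'\|_\infty:\
s\ge\ell(t),\ \lambda'\in C^\star(\hat\theta_s)\big\}.
\]
We consider two conditions:
\begin{align}
&\ell(t)\to\infty,\quad\text{and}\quad\err(t)\to0\ \text{ almost surely};
\tag{L1}\label{eq:L1}\\
&\inf_t\frac{\ell(t)}{t^\gamma}>0\ \text{ for some }\gamma>0,
\quad\text{and}\quad
\sum_t\bbP[\err(t)\ge\xi]<\infty\ \text{ for all }\xi>0 .
\tag{L2}\label{eq:L2}
\end{align}
The two lazy conditions of \citet{ort} imply \eqref{eq:L1} and \eqref{eq:L2}
respectively. Their second condition is stronger, as it asks for probabilities
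of order $t^{-2-\alpha}$ with $\alpha>0$.

Algorithm~\ref{alg} recomputes the target on a fixed infinite set $\mathcal T$
of rounds. If $\ell(t)$ is the latest update, then $\err(t)=0$ from the first
update on. So \eqref{eq:L1} always holds, and \eqref{eq:L2} holds, for example,
for periodic or doubling updates.

\subsection{Stopping Rule}

Given a constant $c>0$ and a threshold $\beta$, put
\[
Z(t)=\psi\big(\hat\theta_t,N(t)\big),\qquad
\tau_\delta=\inf\big\{t\ge d:\ Z(t)>\beta(\delta,t)\text{ and }V_t\succeq cI_d\big\}.
\]
The output is $\phi=\{a:x_a^\top\hat\theta_{\tau_\delta}>\rho\}$.

\begin{lemma}\label{lem:correct}
If $\beta(\delta,\cdot)\ge\beta_v(\delta,\cdot)$ for some $v\in(0,1]$, then
$\bbP_\theta[\tau_\delta<\infty,\ \phi\text{ is wrong}]\le\delta$ for every
$\theta\in\bbR^d$.
\end{lemma}

For the sample complexity we assume only that there are constants $k,b_0>0$ and
a function $b\ge0$ with
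\begin{equation}\label{eq:growth}
\beta(\delta,t)\le b(\delta)+b_0\log t,\qquad
\lim_{\delta\to0}\frac{b(\delta)}{\log(1/\delta)}=k\sigma^2 .
\end{equation}
The threshold of \citet{ort} is
\begin{equation}\label{eq:orig}
\beta(\delta,t)=\sigma^2\left(2\log\frac1\delta
+d\log\frac{tL^2}{d\kappa}+\frac C\kappa\right).
\end{equation}
It satisfies~\eqref{eq:growth} with $k=2$ for every constant $C$. They take $C$
to bound $\|S_d\|^2$, which is unbounded under Gaussian noise. No such bound is
needed here: \eqref{eq:orig} is at least $\beta_1$ once $C\ge d\kappa\log2$, and
then Lemma~\ref{lem:correct} applies. The lemma also applies to
\begin{equation}\label{eq:sharp}
\beta(\delta,t)=\beta_{v(\delta)}(\delta,t),\qquad
v(\delta)=\frac1{1+\log(1/\delta)} .
\end{equation}
This threshold satisfies~\eqref{eq:growth} with $k=1$ and $b_0=d\sigma^2$, since
we can take $b(\delta)=\sigma^2\log(1/\delta)+O(\log\log(1/\delta))$.

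\subsection{Sample complexity analysis}

\begin{theorem}\label{thm:main}
Let the threshold satisfy~\eqref{eq:growth}.
\begin{enumerate}
\item[(a)] Under \eqref{eq:L1}, almost surely $\tau_\delta<\infty$ for all
$\delta$, and
\[
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le k\sigma^2\Ts .
\]
\item[(b)] Under \eqref{eq:L2}, $\bbE[\tau_\delta]<\infty$ for all $\delta$, and
\[
\limsup_{\delta\to0}\frac{\bbE[\tau_\delta]}{\log(1/\delta)}\le k\sigma^2\Ts .
\]
\end{enumerate}
\end{theorem}

With the threshold~\eqref{eq:orig}, parts (a) and (b) are Theorems 4.7 and 4.8
of \citet{ort}, with constant $2$. With the threshold~\eqref{eq:sharp}, the
algorithm is $(\epsilon,\delta)$-correct by Lemma~\ref{lem:correct} and the
finiteness of $\tau_\delta$, and part (b) matches Theorem~\ref{thm:lb} exactly
as $\delta\to0$.

Both parts come from the following inequality. Fix $q\in(0,1)$ and set
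\begin{equation}\label{eq:rxi}
r=\frac{(1-q)\min_a\Delta_a}{L},\qquad \xi=\frac{q^4-q^5}{D\,\Ts}.
\end{equation}
Call round $t$ \emph{good} if $\err(t)<\xi$ and $\|\hat\theta_s-\theta\|\le r$
for all $s\ge\ell(t)$. Let $B$ be the number of rounds that are not good. It
does not depend on $\delta$.

\begin{proposition}\label{prop:path}
Under~\eqref{eq:growth} there is a deterministic $t_0$ such that, on every
sample path and for every $\delta$,
\[
\tau_\delta\le q^{-8}\,\Ts\,b(\delta)+(1+q^{-8})B+t_0+1 .
\]
\end{proposition}

\begin{algorithm}[H]
\caption{Lazy Track-Threshold-and-Stop \citep{ort}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t=0$ and choose any $\lambda(0)\in\Lambda$.
\REPEAT
\STATE If round $t+1$ is forced, pull the next arm of $\cA_0$. Otherwise pull
the arm~\eqref{eq:track}.
\STATE Increase $t$ by one and update $N(t)$, $V_t$ and $\hat\theta_t$.
\STATE If $t\in\mathcal T$, choose $\lambda(t)\in C^\star(\hat\theta_t)$.
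Otherwise keep $\lambda(t)=\lambda(t-1)$.
\UNTIL{$V_t\succeq cI_d$ and $Z(t)>\beta(\delta,t)$}
\STATE Output $\{a:x_a^\top\hat\theta_t>\rho\}$.
\end{algorithmic}
\end{algorithm}

\section{Summary and discussion}

Each good round contributes almost $1/\Ts$ to the stopping statistic, and each
other round delays stopping by a bounded amount. The number of such rounds is
finite under \eqref{eq:L1} and integrable under \eqref{eq:L2}, and this is the
only difference between the two sample complexity bounds. The argument also
explains why several correct answers cause no trouble in this problem. An
estimated mean may cross $\rho$ infinitely often and change the proposed answer
each time. The objective sees only the gaps, and these converge.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conf}} (confidence ellipsoid)]
Rescale so that $\sigma=1$. For each $z\in\bbR^d$, the process
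$\exp(z^\top S_t-\frac12\|z\|^2_{V_t})$ is a martingale started at $1$. Let
$H=vV_d$, a deterministic matrix. Averaging over $z\sim N(0,H^{-1})$ and
completing the square gives the martingale
\[
\left(\frac{\det H}{\det(V_t+H)}\right)^{1/2}
\exp\Big(\tfrac12\|S_t\|^2_{(V_t+H)^{-1}}\Big).
\]
By Ville's inequality, a nonnegative martingale started at $1$ stays below
$1/\delta$ forever with probability at least $1-\delta$. For $t\ge d$ we have
$V_t+H\preceq(1+v)V_t$, so on that event
\[
\tfrac12\|\hat\theta_t-\theta\|^2_{V_t}
=\tfrac12\|S_t\|^2_{V_t^{-1}}
\le\tfrac{1+v}2\|S_t\|^2_{(V_t+H)^{-1}}
\le(1+v)\left(\log\frac1\delta+\frac12\log\frac{\det(V_t+H)}{\det H}\right).
\]
Finally, $\det H\ge(v\kappa)^d$, and $\det(V_t+H)\le((1+v)tL^2/d)^d$ because the
trace of $V_t$ is at most $tL^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}} (exploration and tracking)]
Both claims follow from a bound on the number $F(t)$ of forced rounds among the
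first $t$. Forced rounds cycle through $\cA_0$, so
$\lambda_{\min}(V_s)\ge\kappa\lfloor F(s)/d\rfloor$. If round $s+1$ is forced,
this gives $\lfloor F(s)/d\rfloor\le\sqrt{s/d}$, and hence
$F(s+1)\le d\lfloor F(s)/d\rfloor+d\le\sqrt{ds}+d$. Applying this to the last
forced round up to $t$, we get
\[
F(t)\le d+\sqrt{dt}.
\]

For $t\ge16d$ this is at most $5t/16<\lfloor t/2\rfloor$. So some round $s+1$
with $t/2\le s<t$ is not forced, and
$\lambda_{\min}(V_t)\ge\lambda_{\min}(V_s)\ge f(s)\ge f(t/2)$.

The second claim uses the tracking argument of \citet{gk16}. The differences
$N_a(s)-W_a(s)$ over the arms with $W_a(s)>0$ sum to at most $s-s=0$. So the arm
selected by~\eqref{eq:track} has a nonpositive difference before it is pulled.
Let $F_a(t)$ count the forced pulls of $a$. Looking at the last unforced pull of
$a$, if there is one, we find $N_a(t)-W_a(t)\le1+F_a(t)$. The differences over
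all arms sum to zero, so
\[
W_a(t)-N_a(t)=\sum_{a'\ne a}\big(N_{a'}(t)-W_{a'}(t)\big)\le K+F(t)\le h(t).
\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:correct}} (correctness)]
Suppose the algorithm stops at time $t$ and is wrong about arm $a$. Then either
$x_a^\top\hat\theta_t\le\rho<x_a^\top\theta-\epsilon$ or
$x_a^\top\theta+\epsilon\le\rho<x_a^\top\hat\theta_t$. In both cases
\[
\Delta_a(\hat\theta_t)\le|x_a^\top(\hat\theta_t-\theta)|
\le\|x_a\|_{V_t^{-1}}\|\hat\theta_t-\theta\|_{V_t}.
\]
Hence $\beta_v(\delta,t)<Z(t)\le\frac12\|\hat\theta_t-\theta\|^2_{V_t}$. By
Lemma~\ref{lem:conf}, the probability that this happens for some $t\ge d$ is at
most $\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:path}} (pathwise bound)]
We may assume $B<\infty$.

\textbf{Step 1: the target of a good round is nearly optimal.}
If $\|\theta'-\theta\|\le r$, then
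$|\Delta_a(\theta')-\Delta_a|\le Lr\le(1-q)\Delta_a$, so
$q\Delta_a\le\Delta_a(\theta')\le\Delta_a/q$ for every $a$. By the definition of
$\psi$,
\begin{equation}\label{eq:compare}
q^2\psi(\theta,w)\le\psi(\theta',w)\le q^{-2}\psi(\theta,w)
\qquad\text{for all }w .
\end{equation}
Let $t$ be good. There are $s\ge\ell(t)$ and $\lambda'\in C^\star(\hat\theta_s)$
with $\|\lambda(t)-\lambda'\|_\infty<\xi$, and \eqref{eq:compare} applies to
$\hat\theta_s$. For $\lambda^\star\in C^\star(\theta)$,
\[
\psi(\theta,\lambda')\ge q^2\psi(\hat\theta_s,\lambda')
\ge q^2\psi(\hat\theta_s,\lambda^\star)
\ge q^4\psi(\theta,\lambda^\star)=q^4/\Ts .
\]
By~\eqref{eq:add} with $n=1$, we get
$\psi(\theta,\lambda(t))\ge q^4/\Ts-D\xi=q^5/\Ts$.

\textbf{Step 2: sum over the rounds.}
Since $h(t)=o(t)$, there is a deterministic $t_0\ge16d$, independent of
$\delta$, such that
\[
f(t/2)\ge c\quad\text{and}\quad Dh(t)+b_0\log t\le(q^7-q^8)\,t/\Ts
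\qquad\text{for all }t\ge t_0 .
\]
Let $t\ge t_0$ be good. Then $V_t\succeq cI_d$ by Lemma~\ref{lem:sample}, and
\eqref{eq:compare} applies to $\hat\theta_t$ because $t\ge\ell(t)$. At least
$t-B$ of the first $t$ rounds are good, and $\psi\ge0$ in the others. By
Lemma~\ref{lem:sample}, inequality~\eqref{eq:add} and Step~1,
\[
Z(t)\ge q^2\psi(\theta,N(t))
\ge q^2\sum_{s=1}^t\psi(\theta,\lambda(s))-Dh(t)
\ge\frac{q^7t-B}{\Ts}-Dh(t)
\ge\frac{q^8t-B}{\Ts}+b_0\log t .
\]
By~\eqref{eq:growth}, the stopping condition thus holds at every good round
$t>t_0+q^{-8}(\Ts b(\delta)+B)$. One of the first $B+1$ integers above this
value is good, which proves the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix $q$ and let $p_s=\bbP[\|\hat\theta_s-\theta\|>r]$. For $s\ge16d$,
Lemmas~\ref{lem:conf} and~\ref{lem:sample} show that, with probability at least
$1-\exp(-s^{1/4})$,
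\[
\|\hat\theta_s-\theta\|^2\le
\frac{2\beta_1\big(\exp(-s^{1/4}),s\big)}{f(s/2)} .
\]
The right side is deterministic and of order $s^{-1/4}$. Hence
$p_s\le\exp(-s^{1/4})$ for all large $s$.

By the Borel--Cantelli lemma, almost surely $\|\hat\theta_s-\theta\|\le r$ for
all large $s$. Under \eqref{eq:L1}, all large rounds are then good, so
$B<\infty$ almost surely.

Under \eqref{eq:L2}, the number of rounds $t$ with $\ell(t)\le s$ is
$O(s^{1/\gamma})$. A union bound gives
\[
\bbE[B]\le\sum_t\bbP[\err(t)\ge\xi]+\sum_s\#\{t:\ell(t)\le s\}\,p_s<\infty .
\]

Proposition~\ref{prop:path} now shows that $\tau_\delta$ is almost surely finite
in case (a) and integrable in case (b). Divide its inequality by
$\log(1/\delta)$, after taking expectations in case (b). Neither $B$ nor $t_0$
depends on $\delta$, so the upper limit as $\delta\to0$ is at most
$q^{-8}k\sigma^2\Ts$. Letting $q\uparrow1$ along a sequence proves both parts.
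\end{proof}

\end{document}
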